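# Multi-scale Error Compensation and the Bit Complexity of Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-parallel learning, exchanging gradients often costs more than computing them. We determine how far gradients can be compressed, in high dimension, when $P$ nodes hold arbitrary Lipschitz convex functions on $\mathbb R^d$. We propose a multi-scale error compensated quantized SGD that keeps the $O(1/\sqrt T)$ rate of full-precision SGD. Each node sends on average $O(\sqrt{\log T/(PT)})$ bits per coordinate per iteration. We then prove that $\Omega(1/\sqrt{PT})$ bits are necessary for $2\le P\le T$. The lower bound covers randomized protocols with arbitrary encoders, memory, local steps and proximal oracles. Thus accuracy $\epsilon$ costs $d\min\{\sqrt P/\epsilon,\,1/\epsilon^2\}$ bits in total, up to a factor $O(\sqrt{\log(1/\epsilon)})$. The same argument gives a lower bound of $\Omega(d\sqrt{P\kappa})$ bits for quadratics with condition number $\kappa\gtrsim P$.

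## 1 Introduction

Large models are usually trained on many nodes, each storing part of the data. In every iteration the nodes broadcast their local gradients and apply a common update. When the model has many parameters, these broadcasts limit the training speed.

Quantization shortens the messages but adds noise. QSGD (Alistarh et al., 2017) keeps this noise unbiased, so it averages out across nodes. 1Bit-SGD (Seide et al., 2014) feeds it into later messages, so it cancels over time. Wu et al. (2018) combined the two mechanisms in ECQ-SGD. They analysed it on quadratics and observed compression by about two orders of magnitude with no loss in accuracy.

This leaves a basic question: what is the largest compression that costs no accuracy? Averaging alone permits a factor of about $P$. For non-smooth convex objectives, the known analyses of error feedback certify only a constant factor.

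In this paper we show that the answer is $\sqrt{PT}$, up to $\sqrt{\log T}$. Let $G$ bound the gradients, let $R$ bound the distance to a minimizer, and put $N=GR/\epsilon$. The table compares the costs of accuracy $\epsilon$ for $2\le P\le N^2$. It omits logarithms and counts a real number as one unit.

| Method | Local work per node | Total communication |
|---|---|---|
| Error feedback (Islamov et al., 2025) | at least $N^2$ subgradients | $dPN^2$ |
| QSGD | $N^2$ subgradients | $dN^2$ |
| Communication sliding (Lan et al., 2020) | $N^2$ subgradients | $dPN$ |
| Finite-sum method (Woodworth & Srebro, 2016) | exact proximal steps | $d\sqrt P N$ |
| **Theorem 2** | $N^2$ stochastic subgradients | $d\sqrt P N$ |
| **Theorem 3 (lower bound)** | subgradient or proximal steps | $d\sqrt P N$ |

Neither bound follows from a variance calculation. The quantization noise in our algorithm has norm comparable to $R$ up to a logarithm, so we control it through the entropy of the algorithm's state. For the lower bound, a solution can be described in $O(d\log N)$ bits, so counting possible outputs cannot suffice. We show that a successful protocol must generate a long random walk that all nodes track together.

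Section 2 reviews related works and Section 3 fixes the model. Sections 4 and 5 present the algorithm and the analysis. All proofs follow the references.

## 2 Related Works

**Error Feedback.** With a $\delta$-contractive compressor, error feedback converges at rate $1/\sqrt{\delta T}$ on non-smooth convex problems (Karimireddy et al., 2019; Islamov et al., 2025; Yang et al., 2026). For smooth strongly convex problems, independent unbiased compression achieves total communication $\tilde O(d(P+\sqrt{P\kappa}))$ (Li et al., 2020; He et al., 2023).

**Lower Bounds for Restricted Methods.** Arjevani & Shamir (2015) count rounds and Woodworth & Srebro (2016) count oracle calls. Neither count determines how long the messages must be. He et al. (2023), Islamov et al. (2025) and Tyurin (2025) treat span or zero-respecting methods with prescribed compressors.

**Lower Bounds in Bits.** Mayekar & Tyagi (2020), Acharya et al. (2021) and Menart & Nikolov (2025) study encoders that see only the current gradient or batch. This excludes error compensation. For unrestricted encoders, the bounds of Tsitsiklis & Luo (1987) and Alistarh & Korhonen (2020) are logarithmic in $1/\epsilon$. The latter paper leaves open the broadcast model and the dependence on the condition number. We address both for nodes with oracle access to their functions.

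**Borrowed Tools.** Dyadic noisy sums come from continual private counting (Dwork et al., 2010; Chan et al., 2011). Querying a running average is due to Nesterov & Shikhman (2015) and Cutkosky (2019). Zhang et al. (2022) combined these two ideas for smooth private optimization. Our quantizer is a form of channel simulation (Harsha et al., 2010; Hegazy et al., 2024). Resampling variables from a Gaussian equilibrium is the idea behind Andersen's thermostat (1980).

The lower bound uses the rotation-invariant posterior of a queried random matrix (Braverman et al., 2020). It also uses conditional independence given a transcript (Bar-Yossef et al., 2004; Barnes et al., 2020) and an entropy bound for adaptively selected statistics (Russo & Zou, 2016). Marsden et al. (2022) exploited the cost of knowing many independent near-null vectors.

## 3 Preliminaries

We consider the problem
$$\min_{w\in\mathbb R^d} f(w)=\frac1P\sum_{p=1}^P f_p(w).$$
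Each $f_p$ is convex, and no similarity between nodes is assumed. There is a minimizer $w^*$ with $\|w^*\|\le R$, and $f^*=f(w^*)$. Node $p$ can evaluate $g_p(w;\xi)$ with a fresh independent seed $\xi$, where
$$\mathbb E\,g_p(w;\xi)\in\partial f_p(w),\qquad \mathbb E\|g_p(w;\xi)\|^2\le G^2 .$$

In a **protocol**, the nodes share randomness and broadcast bits one at a time. The bits form the transcript $\Pi$. The transcript and the shared randomness determine who speaks next, when to stop, and the output $\hat w$.

Each node makes at most $T$ oracle calls, at adaptively chosen points that the other nodes need not know. Its bits may depend arbitrarily on everything it has seen. The **cost** $B$ is the expected length of $\Pi$ on the worst instance. The protocol has **accuracy** $\epsilon$ if $\mathbb Ef(\hat w)-f^*\le\epsilon$ on every instance.

Our lower bounds allow a stronger oracle. A call may return either an exact value and subgradient, or a proximal point $\arg\min_w f_p(w)+\frac\nu2\|w-v\|^2$ for any $v$ and $\nu>0$.

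## 4 Multi-scale Error Compensated Quantized SGD

ECQ-SGD keeps one error memory with one decay factor. We keep one register for each dyadic time scale.

Let $J=\lceil\log_2(T+1)\rceil$, and let $j(t)$ be the largest $j$ such that $2^j$ divides $t$. Fix a learning rate $\eta>0$, a noise level $\tau>0$, and coefficients $\alpha_0,\dots,\alpha_{J-1}>0$ with $\sum_j\alpha_j\le1$. Define
$$\beta_j=1+\sum_{i>j}\alpha_i\in[1,2],\qquad \sigma_j=\frac{\tau\sqrt{P\alpha_j}}{\eta\beta_j}.$$
We use a randomized quantizer $Q$ whose decoded output has exactly the law $Q(v)\sim\mathcal N(v,I)$. Lemma 1 constructs it. Every use of $Q$ has fresh randomness.

**Algorithm 1.** From shared randomness, draw independently $w^{(0)},u^{(0)}\sim\mathcal N(0,\tau^2I)$ and registers $r_j\sim\mathcal N(0,\alpha_j\tau^2I)$ for $j<J$. For $t=1,\dots,T$, with $j=j(t)$:

1. *Model update.* Every node sets
$$z^{(t-1)}=u^{(0)}+\sum_i r_i,\qquad w^{(t)}=\frac{t\,w^{(t-1)}+z^{(t-1)}}{t+1}.$$
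2. *Gradient computation.* Node $p$ computes one stochastic subgradient $g_p^{(t)}$ at $w^{(t)}$ and forms $v_p^{(t)}=\sum_{t-2^j<t'\le t}g_p^{(t')}$.
3. *Communication.* Node $p$ broadcasts $\tilde v_p^{(t)}=\sigma_jQ(v_p^{(t)}/\sigma_j)$.
4. *Compensation.* Every node sets $r_j\leftarrow-\frac{\eta\beta_j}{P}\sum_p\tilde v_p^{(t)}$. For each $i<j$, it redraws $r_i\sim\mathcal N(0,\alpha_i\tau^2I)$ from shared randomness.

Output $w^{(T)}$.

The vector $v_p^{(t)}$ is the current gradient plus the unquantized versions of the node's latest messages at levels $0,\dots,j-1$. Step 4 discards those messages, which removes their quantization errors from $z$. Each node stores $O(\log T)$ vectors.

## 5 Theoretical Analysis

We first bound the encoding length and the optimization error. We then show that no protocol does substantially better.

### 5.1 Encoding Length

**Lemma 1.** *There is a prefix-free quantizer with shared randomness such that $Q(v)\sim\mathcal N(v,I)$ for every $v\in\mathbb R^d$. Its expected length is $O\big(1+d\ln(1+\|v\|^2/d)\big)$.*

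### 5.2 Convergence for Convex Optimization

**Theorem 1.** *Algorithm 1 satisfies*
$$\mathbb Ef(w^{(T)})-f^*\le\frac{2R^2+6Jd\tau^2}{\eta(T+1)}+2\eta G^2 .$$

The quantization errors of the whole run therefore act like a single increase in the initial distance. The bound does not depend on the $\alpha_j$, so we choose them to save bits. The costliest messages are sums of about $\ell=\sqrt{P(T+1)/J}$ gradients, and we put most of the noise there.

**Theorem 2.** *Take*
$$\eta=\frac{2R}{G\sqrt{T+1}},\qquad \tau^2=\frac{R^2}{Jd},\qquad \alpha_j=\frac17\min\Big\{\frac{2^j}{\ell},\frac{\ell}{2^j}\Big\}^{1/2}.$$
*Then $\mathbb Ef(w^{(T)})-f^*\le 8GR/\sqrt{T+1}$, and each node sends $O(T+d\sqrt{TJ/P})$ bits in expectation.*

*Moreover, if $N=GR/\epsilon\ge2$ and $d\ge N^2$, accuracy $\epsilon$ is attainable in $O(N^2)$ iterations at cost*
$$B=O\big(d\min\{N\sqrt{P\log N},\,N^2\}\big).$$

In high dimension, order $N^2$ iterations of subgradient queries are needed even without compression (Nemirovski, 1994).

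### 5.3 Lower Bound on the Communication Cost

Let $P\ge2$ and let $k\ge1$ be an integer. Set
$$n=2608k,\qquad c=\frac{1-1/n}{P},\qquad M=\max\{P(T+1),n\},$$
and assume $d\ge M^{11}$. Node $p$ receives a uniformly random orthogonal projection $A_p$ of rank $\lfloor cd\rfloor$, independently of the other nodes. It may compute $T$ products $A_pv$. A unit vector $b$ is known to all. The kernels intersect in a subspace $W$ of dimension at least $d/n$. The task will be to find a point near $W$ that correlates with $b$.

Fix a protocol and let every node make one extra query at $\hat w$. Let $E_p$ be the span of node $p$'s queries and answers so far. It is invariant under $A_p$, so only the component of a new query orthogonal to $E_p$ matters. Discard queries for which this component is zero and normalize the others.

List the remaining queries in time order as $q_1,\dots,q_S$, made by nodes $p_1,\dots,p_S$. Here $S\le M$. Write each answer as
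$$A_{p_s}q_s=c_sq_s+\sqrt{c_s(1-c_s)}\,\gamma_s,$$
where $\gamma_s$ is a unit vector orthogonal to $q_s$ and to the current $E_{p_s}$. The vectors $q_s,\gamma_s$ with $p_s=p$ form an orthonormal basis of the final space $E_p$, which contains $\hat w$.

**Lemma 2.** *Given the past, $\gamma_s$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. This remains true given all $A_p$ with $p\ne p_s$. With probability at least $0.99$, for all $s$ and all $i<s$,*
$$|c_s-c|,\ \ |\langle\gamma_s,b\rangle|,\ \ |\langle\gamma_s,q_i\rangle|,\ \ |\langle\gamma_s,\gamma_i\rangle|\ \le\ M^{-4}.\tag{1}$$

Write $\mathrm{pr}_E$ for the orthogonal projection onto $E$. The following quantity measures how much of the other nodes' answers has entered a node's final space:
$$Y_p=\sum_{s:\,p_s=p}\gamma_sq_s^{\top},\qquad \Psi=\frac1{P^2}\sum_p\Big\|\mathrm{pr}_{E_p}\sum_{p'\ne p}Y_{p'}\Big\|_F^2 .$$
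Each unit of $\Psi$ costs about $d$ bits per node.

**Lemma 3.** $\displaystyle \mathbb E\Psi\le\frac{12B}{Pd}+\frac{8M^2}{d}$.

A small value of $\Psi$, in turn, prevents the protocol from solving the task.

**Lemma 4.** *If (1) holds and $\Psi<k/128$, then*
$$\langle b,\hat w\rangle\le\sqrt{2Pn}\cdot\frac1P\sum_p\|A_p\hat w\|+\frac{\|\hat w\|}{M}.\tag{2}$$

These lemmas give two lower bounds. The constant $C$ and all implied constants are absolute.

**Theorem 3.** *Let $P\ge2$, $N=GR/\epsilon\ge C$ and $d\ge(P(T+1)+N)^{11}$. Every protocol with $T$ oracle calls per node and accuracy $\epsilon$ has cost*
$$B=\Omega\big(d\min\{N\sqrt P,\,N^2\}\big).$$

**Theorem 4.** *Let $P\ge2$, $\kappa\ge CP$ and $d\ge(P(T+1)+\kappa)^{11}$. Consider quadratic functions $f_p$ with $I\preceq\nabla^2f_p\preceq\kappa I$. Every protocol with $T$ oracle calls per node that guarantees $\mathbb Ef(\hat w)-f^*\le\frac12(f(0)-f^*)$ has cost $B=\Omega(d\sqrt{P\kappa})$.*

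Theorems 2 and 3 match up to $\sqrt{\log N}$. Taking $N\asymp\sqrt T$ and dividing by $PTd$ gives the rates stated in the abstract. Theorem 4 shows that the factor $d\sqrt{P\kappa}$ of He et al. (2023) cannot be improved by changing the encoder or by adding local steps.

## 6 Conclusion

For $2\le P\le T$, error compensation allows compression by a factor of $\sqrt{PT}$, up to $\sqrt{\log T}$, at the convergence rate of full-precision SGD. In high dimension, no oracle-based protocol allows more.

The factor $\sqrt{\log T}$ remains open. The lower bounds need a dimension polynomial in the number of oracle calls, so they do not cover nodes that read their entire function. The upper bound uses shared randomness and counts expected total length, and some individual messages are long. We have not optimized constants or run experiments.

## 7 Proof for Lemma 1

First let $\|a\|\le1$. Let $\varphi$ be the standard Gaussian density and put $L(x)=\exp(\langle a,x\rangle-\|a\|^2/2)$. The encoder draws $X\sim\mathcal N(a,I)$ and then a threshold $\vartheta$ uniformly from $[0,L(X)]$. Among shared standard Gaussian vectors $Z_1,Z_2,\dots$, it sends the first index $K$ with $L(Z_K)\ge\vartheta$.

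The pair $(X,\vartheta)$ has density $\varphi(x)\mathbf 1\{0\le\vartheta\le L(x)\}$. Given $\vartheta$, the vectors $X$ and $Z_K$ therefore have the same law. Hence $Z_K\sim\mathcal N(a,I)$.

The density of $\vartheta$ is $F(\vartheta)=\Pr(L(Z_1)\ge\vartheta)$, and $\mathbb E[K\mid\vartheta]=1/F(\vartheta)$. Since $\mathbb EL(Z_1)^4\le e^6$,
$$\mathbb E\sqrt K\le\int_0^\infty\sqrt{F(\vartheta)}\,d\vartheta\le\int_0^\infty\min\{1,e^3/\vartheta^2\}\,d\vartheta<9 .$$
A prefix code of length at most $2\log_2K+1$ thus has expected length $O(1)$.

If $\|v\|^2\le d$, send $m=\lfloor\|v\|^2\rfloor+1$ in unary and run the scheme independently $m$ times with $a=v/\sqrt m$. The sum of the outputs, divided by $\sqrt m$, has law $\mathcal N(v,I)$. The expected length is $O(1+\|v\|^2)$, which is the claimed bound in this range.

If $\|v\|^2>d$, first send the nearest point of $\mathbb Z^d$. By concavity, this takes $O(\sum_i\ln(2+v_i^2))=O(d\ln(1+\|v\|^2/d))$ bits. The remainder has squared norm at most $d/4$ and is sent as above. One more bit indicates which case applies. ∎

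## 8 Proof for Theorem 1

**Change of variables.** Let $g^{(t)}=\frac1P\sum_pg_p^{(t)}$ and $t_j=2^j\lfloor t/2^j\rfloor$. After iteration $t$, register $j$ was last written at time $t_j$, and
$$r_j=\varepsilon_j-\eta\beta_j\sum_{t_{j+1}<t'\le t_j}g^{(t')}.$$
Here $\varepsilon_j\sim\mathcal N(0,\alpha_j\tau^2I)$ was independent of everything before it, including $g^{(t_j)}$. Define
$$u^{(t)}=u^{(0)}-\eta\sum_{t'\le t}g^{(t')},\qquad h_j^{(t)}=\varepsilon_j-\eta\alpha_j\sum_{t_j<t'\le t}g^{(t')}.$$
A gradient with $t_{i+1}<t'\le t_i$ appears in $h_j^{(t)}$ exactly when $j>i$. By the definition of $\beta_i$, this gives $z^{(t)}=u^{(t)}+\sum_jh_j^{(t)}$.

So iteration $t$ acts on the state $X=(w,u,h_0,\dots,h_{J-1})$ in three steps:

- (i) $w\leftarrow(tw+z)/(t+1)$, where $z=u+\sum_jh_j$.
- (ii) $u\leftarrow u-\eta g^{(t)}$, and $h_j\leftarrow h_j-\eta\alpha_jg^{(t)}$ for all $j$.
- (iii) Each $h_j$ with $j\le j(t)$ is replaced by an independent $\mathcal N(0,\alpha_j\tau^2I)$ vector.

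**The potential.** Let
$$U(X)=\frac12\|u-w^*\|^2+\sum_j\frac{\|h_j\|^2}{2\alpha_j},\qquad U_t=\mathbb EU(X^{(t)}),\qquad \Delta_t=\mathbb Ef(w^{(t)})-f^* .$$
We follow $\mathbb EU-\tau^2\mathcal H(X)$, where $\mathcal H$ is differential entropy. All second moments are finite, so $\mathcal H<\infty$. The steps below show inductively that $\mathcal H>-\infty$.

Step (i) leaves $U$ unchanged. It is linear with determinant $(t/(t+1))^d$, so it lowers $\mathcal H$ by $d\ln\frac{t+1}t$.

For fixed oracle seeds, step (ii) translates $(u,h)$ by a measurable function of $w$. This is a bijection that preserves Lebesgue measure. The seeds are independent of the state, and conditioning cannot increase entropy. Hence $\mathcal H$ does not decrease. The change in $U$ is
$$-\eta\langle g^{(t)},z^{(t-1)}-w^*\rangle+\frac{\eta^2}2\Big(1+\sum_j\alpha_j\Big)\|g^{(t)}\|^2 .$$
We have $z^{(t-1)}-w^*=(w^{(t)}-w^*)+t(w^{(t)}-w^{(t-1)})$. By convexity, the expected change is at most $-\eta[(t+1)\Delta_t-t\Delta_{t-1}]+\eta^2G^2$.

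Step (iii) does not increase the potential. Entropy is subadditive, with equality for independent blocks. Moreover, $\mathcal N(0,\alpha_j\tau^2I)$ minimizes $\mathbb E\|h_j\|^2/(2\alpha_j)-\tau^2\mathcal H(h_j)$.

Summing these changes gives, for $0\le t\le T$,
$$\eta(t+1)\Delta_t+U_t\le\eta\Delta_0+U_0+\eta^2G^2T+\tau^2d\ln(T+1)+\tau^2[\mathcal H(X^{(t)})-\mathcal H(X^{(0)})].\tag{3}$$

**Removing the entropy.** Compare $X^{(t)}$ with the Gaussian density proportional to $\exp\big(-[U/2+\|w-w^*\|^2/16]/\tau^2\big)$. Its variance is $8$ times the initial variance in the block $w$, and twice the initial variance in the other $J+1$ blocks. Nonnegativity of relative entropy gives
$$\tau^2[\mathcal H(X^{(t)})-\mathcal H(X^{(0)})]\le\frac{U_t}2+\frac{\mathbb E\|w^{(t)}-w^*\|^2}{16}+\frac{\tau^2d}2\Big[\ln\frac8e+(J+1)\ln\frac2e\Big].$$
The last bracket is at most $1$.

Let $\bar U=\max_{t\le T}U_t$. Cauchy–Schwarz gives $\|z-w^*\|^2\le4U$, and we also have $\mathbb E\|w^{(0)}-w^*\|^2\le2U_0$. Since $w^{(t)}$ is the average of $w^{(0)},z^{(0)},\dots,z^{(t-1)}$, it follows that $\mathbb E\|w^{(t)}-w^*\|^2\le4\bar U$.

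The initialization and the $G$-Lipschitz continuity of $f$ give
$$U_0\le\tfrac12R^2+\tfrac12(J+1)\tau^2d,\qquad \eta\Delta_0\le\tfrac12(\eta^2G^2+R^2+\tau^2d).$$
Substitute these bounds into (3) and use $\ln(T+1)\le J\ln2$:
$$\eta(t+1)\Delta_t+\tfrac12U_t\le\Lambda+\tfrac14\bar U,\qquad \Lambda=R^2+\eta^2G^2(T+1)+3Jd\tau^2 .$$
Maximizing over $t$ gives $\bar U\le4\Lambda$. Therefore $\eta(T+1)\Delta_T\le2\Lambda$. ∎

## 9 Proof for Theorem 2

We have $\sum_j\alpha_j\le\frac27(1-2^{-1/2})^{-1}<1$, so Theorem 1 gives the error bound.

Put $x_j=2^j/\ell$. A message at level $j$ has $\mathbb E\|v_p^{(t)}\|^2\le4^jG^2$, and hence
$$\frac{\mathbb E\|v_p^{(t)}/\sigma_j\|^2}{d}\le\frac{16x_j^2}{\alpha_j}=112\max\{x_j^{3/2},x_j^{5/2}\}.$$
Each node sends at most $T/2^j=T/(\ell x_j)$ such messages. By Lemma 1 and Jensen's inequality, its expected number of bits is
$$O\Big(T+\frac{dT}{\ell}\sum_j\frac{\ln(1+112\max\{x_j^{3/2},x_j^{5/2}\})}{x_j}\Big).$$
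The summands are $O(x_j^{1/2})$ for $x_j\le1$ and $O(x_j^{-1/2})$ for $x_j>1$. The sum is therefore $O(1)$, which proves the first claim.

For the second claim, take $T=\lceil64N^2\rceil$. If $P\log N\le N^2$, use Algorithm 1. The term $PT$ is absorbed because $d\ge N^2$.

Otherwise run ordinary averaged SGD. In each iteration, one uniformly random node sends $\frac G{\sqrt d}Q(\sqrt d\,g_p/G)$. This estimate is unbiased, has second moment at most $2G^2$, and takes $O(d)$ bits in expectation. The error is at most $\sqrt2GR/\sqrt T\le\epsilon$, and the cost is $O(dN^2)$. ∎

## 10 Proof for Lemma 2

Fix all random seeds of the protocol. We may assume that a node makes its queries just before it speaks, with the queries at $\hat w$ made last. Then the past determines the next querying node and its query.

Suppose node $p$ has made $i$ of the listed queries. We claim that, given the past and the other matrices, $A_p$ restricted to $E_p^\perp$ is a uniform projection of rank $\lfloor cd\rfloor-i$ in dimension $d-2i$.

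This holds for $i=0$. If it holds before query $s$, invariance under rotations of $E_p^\perp$ fixing $q_s$ shows that $\gamma_s$ is uniform in dimension $d-2i-1\ge d/2$. The plane spanned by $q_s$ and $\gamma_s$ is invariant, and $A_p$ has rank one on it. Invariance under rotations fixing this plane gives the claim for $i+1$.

Each inner product in (1) therefore has conditional second moment at most $2/d$. The variable $c_s$ has a Beta law with mean $(\lfloor cd\rfloor-i)/(d-2i)$ and variance at most $1/d$. This mean is within $2M/d$ of $c$, so $\mathbb E(c_s-c)^2\le2/d$.

There are at most $3M^2$ quantities in (1). By Markov's inequality, (1) fails with probability at most $6M^{10}/d\le6/M<0.01$. ∎

## 11 Proof for Lemma 3

The bound is affine in $B$, so we may fix all random seeds and average at the end. Let $H_p$ be the entropy of $\Pi$, in nats, given all matrices other than $A_p$. Given those matrices, node $p$'s bits form a prefix-free description of $\Pi$. Hence $\sum_pH_p\le B$.

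**Separating the nodes.** The inputs that produce a given transcript form a product set. So the $A_p$ remain independent given $\Pi$, and so do the pairs $(Y_p,E_p)$. Put $\bar Y_p=\mathbb E[Y_p\mid\Pi]$.

For $p\ne p'$ we get $\mathbb E\langle\bar Y_p,\bar Y_{p'}\rangle=\mathbb E\langle Y_p,Y_{p'}\rangle=0$. The last equality holds because, in each term, the later vector $\gamma_s$ has conditional mean zero. Decomposing into mean and variance given $(\Pi,E_p)$ now yields
$$\mathbb E\Big\|\mathrm{pr}_{E_p}\sum_{p'\ne p}Y_{p'}\Big\|_F^2\le\sum_{p'\ne p}\Big(\mathbb E\|\bar Y_{p'}\|_F^2+\mathbb E\|\mathrm{pr}_{E_p}Y_{p'}\|_F^2\Big).\tag{4}$$

**Bounding each term.** Suppose $\mathbb Ee^{Z_\pi}\le1$ for every fixed transcript $\pi$. Then
$$\mathbb EZ_\Pi\le H(\Pi).\tag{5}$$
Indeed, Jensen's inequality gives $\mathbb EZ_\Pi-H(\Pi)\le\ln\sum_\pi\Pr(\Pi=\pi)\,\mathbb Ee^{Z_\pi}\le0$.

We apply (5) conditionally on all matrices other than $A_{p'}$. A uniform unit vector $\gamma$ in dimension $D$ satisfies the standard bound $\mathbb Ee^{\langle v,\gamma\rangle}\le e^{\|v\|^2/(2D)}$. By Lemma 2, each $\gamma_s$ of node $p'$ satisfies $\mathbb Ee^{\langle v,\gamma_s\rangle}\le e^{\|v\|^2/d}$ given the past.

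The queries of one node are orthonormal. So for any fixed matrix $L$,
$$\mathbb E\exp\Big(\frac d2\langle L,Y_{p'}\rangle-\frac d4\|L\|_F^2\Big)\le1 .$$
Taking $L=\mathbb E[Y_{p'}\mid\Pi=\pi]$ in (5) and averaging gives $\mathbb E\|\bar Y_{p'}\|_F^2\le4H_{p'}/d$.

Next fix a subspace $V$ of dimension at most $2(T+1)$, and let $\zeta$ be an independent standard Gaussian vector in $V$. Given the past,
$$\mathbb Ee^{\frac d8\|\mathrm{pr}_V\gamma_s\|^2}=\mathbb Ee^{\frac{\sqrt d}2\langle\zeta,\gamma_s\rangle}\le\mathbb Ee^{\|\zeta\|^2/4}\le2^{T+1}.$$
Multiplying over the node's queries gives $\mathbb E\exp(\frac d8\|\mathrm{pr}_VY_{p'}\|_F^2-M^2)\le1$. Under our conditioning, $E_p$ is a function of $\Pi$. So (5) gives $\mathbb E\|\mathrm{pr}_{E_p}Y_{p'}\|_F^2\le8(H_{p'}+M^2)/d$.

The right side of (4) is thus at most $(12B+8PM^2)/d$. Sum over $p$ and divide by $P^2$. ∎

## 12 Proof for Lemma 4

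Put $\delta=M^{-4}$, $\omega=\sqrt{(1-c)/c}$ and $\lambda=\omega/(P-1)$. Then
$$(P-1)\lambda^2=1+\frac{P}{(n-1)(P-1)},\qquad \frac1{P-1}\le\lambda^2\le\frac4P,\qquad \lambda+\omega=P\lambda.\tag{6}$$

**A walk that all nodes track.** Define
$$y^{(0)}=b,\qquad a_s=\langle q_s,y^{(s-1)}\rangle,\qquad y^{(s)}=y^{(s-1)}-\lambda a_s\gamma_s,\qquad \rho_s=\lambda^2\sum_{i\le s}a_i^2 .$$
With sums over $i\le s$ such that $p_i=p$, put
$$\phi_p^{(s)}=\sum a_iq_i,\qquad \psi_p^{(s)}=\sum a_i\gamma_i,\qquad e_p^{(s)}=y^{(s)}-\phi_p^{(s)}+\lambda\psi_p^{(s)} .$$
Thus $y^{(s)}=b-\lambda\sum_p\psi_p^{(s)}$ and $\sum_p\|\phi_p^{(s)}\|^2=\rho_s/\lambda^2$.

Call $s$ *early* if $\rho_s\le n/2$. For early $s$, Cauchy–Schwarz gives $1+\lambda\sum_{i\le s}|a_i|\le M$, and so $\sum_{i\le s}|a_i|\le M^{3/2}$. Expanding $y^{(s)}$ and using (1), we get for $i\le s$
$$|\langle q_i,y^{(s)}\rangle-a_i|\le M\delta,\qquad |\langle\gamma_i,y^{(s)}\rangle+\lambda a_i|\le M\delta,\qquad \big|\|y^{(s)}\|^2-1-\rho_s\big|\le M^2\delta.\tag{7}$$
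Expanding $\|e_p^{(s)}\|^2$ then gives
$$\|e_p^{(s)}\|^2\le1+\rho_s-(1+\lambda^2)\|\phi_p^{(s)}\|^2+6M^{5/2}\delta.\tag{8}$$
The last term is at most $1/4$. Averaging over $p$ and using (6),
$$\frac1P\sum_p\|e_p^{(s)}\|^2\le\frac54+\rho_s\frac{(P-1)\lambda^2-1}{P\lambda^2}\le\frac54+\frac{\rho_s}{n-1}\le2 .\tag{9}$$

A new query is orthogonal to the querying node's current space. Hence $a_{s+1}=\langle q_{s+1},e^{(s)}_{p_{s+1}}\rangle$. For early $s<S$, it follows that
$$\rho_{s+1}-\rho_s\le\frac4P\cdot2P=8.\tag{10}$$

**A long walk makes $\Psi$ large.** Suppose $\rho_S>n/2=1304k$. Let $s_0=0$, and let $s_l$ be the first time with $\rho_{s_l}\ge\rho_{s_{l-1}}+36^2$. By (10) and induction, $s_1,\dots,s_k$ exist and $\rho_{s_l}\le1304\,l$. They are therefore all early.

Let $Y_{-p}=\lambda\sum_{p'\ne p}Y_{p'}$. Orthonormality within a node gives $Y_p\phi_p^{(s)}=\psi_p^{(s)}$ and $Y_p\psi_p^{(s)}=0$. Hence $Y_py^{(s)}=\psi_p^{(s)}+Y_pe_p^{(s)}$, and
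$$Y_{-p}\,y^{(s)}=b-\phi_p^{(s)}-e_p^{(s)}+\lambda\sum_{p'\ne p}Y_{p'}e_{p'}^{(s)}.\tag{11}$$
By (1), the matrix $\Gamma=[\gamma_1\cdots\gamma_S]$ has $\|\Gamma\|_{\rm op}^2\le1+M\delta\le9/8$. For early $s$, the last term of (11) is $\Gamma$ times a vector of squared norm at most $\lambda^2\cdot2P\le8$. Its norm is therefore at most $3$.

Put $x_l=y^{(s_l)}-y^{(s_{l-1})}$ and $D_l=\rho_{s_l}-\rho_{s_{l-1}}\ge36^2$. The vectors $\phi_p^{(s_l)}-\phi_p^{(s_{l-1})}$ lie in $E_p$. Their squared norms average to $D_l/(P\lambda^2)\ge D_l/4$. Subtract (11) at the two times, and apply the triangle inequality together with (9):
$$\Big(\frac1P\sum_p\|\mathrm{pr}_{E_p}Y_{-p}x_l\|^2\Big)^{1/2}\ge\frac{\sqrt{D_l}}2-2\sqrt2-6\ge\frac{\sqrt{D_l}}4 .$$
The matrix with columns $x_l/\sqrt{D_l}$ is $\Gamma$ times a matrix with orthonormal columns. Its squared operator norm is thus at most $2$. Summing over $l$ gives
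$$4\Psi\ge\frac1P\sum_p\|\mathrm{pr}_{E_p}Y_{-p}\|_F^2\ge\frac k{32}.$$
This contradicts $\Psi<k/128$. So $S$ is early.

**A short walk gives (2).** Take $s=S$ and drop the superscript. By (6),
$$b=\frac1P\sum_p(\phi_p+\omega\psi_p+e_p).\tag{12}$$
We bound the inner product of each part with $\hat w$.

Since $\hat w\in E_p$, the first two bounds in (7) give $|\langle e_p,\hat w\rangle|\le\sqrt{2M}\,M\delta\,\|\hat w\|$.

The vectors $o_i=\sqrt{c_i}\,q_i+\sqrt{1-c_i}\,\gamma_i$ with $p_i=p$ are orthonormal and lie in the range of $A_p$. By (8), $\|\phi_p\|^2\le\frac54+\frac n2\le n$. Since $c\ge1/(2P)$,
$$\Big\langle c^{-1/2}\sum_{i:\,p_i=p}a_io_i,\ \hat w\Big\rangle\le\sqrt{2Pn}\,\|A_p\hat w\| .$$
By (1), $\|q_i+\omega\gamma_i-c^{-1/2}o_i\|\le2\delta/c\le4P\delta$. Replacing each $\phi_p+\omega\psi_p$ in (12) by $c^{-1/2}\sum_{i:\,p_i=p} a_io_i$ therefore changes the right side by at most $4M^{3/2}\delta$ in norm.

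The total error is at most $6M^{3/2}\delta\|\hat w\|\le\|\hat w\|/M$, which proves (2). ∎

## 13 Proofs for Theorems 3 and 4

Suppose that $B\le Pdk/16000$. Lemma 3 and Markov's inequality give $\Pr(\Psi\ge k/128)\le0.11$.

The subspace $W=\bigcap_p\ker A_p$ has a rotation-invariant law and dimension at least $d/n$. Given its dimension, $\|\mathrm{pr}_Wb\|^2$ has mean at least $1/n$ and variance at most $1/d$. It is below $1/(2n)$ with probability at most $4n^2/d<0.01$. Together with Lemmas 2 and 4, this shows that with probability at least $3/4$,
$$\text{(2) holds}\quad\text{and}\quad\|\mathrm{pr}_Wb\|^2\ge\frac1{2n}.\tag{13}$$

In both instances below, $f_p(w)$ is a known linear term plus a known function of $\|A_pw\|$ and $\|w\|$. A value and a subgradient need one product with $A_p$. So does a proximal step. After the linear term is absorbed into the centre $v$, the proximal point is a combination of $A_pv$ and $v-A_pv$, with coefficients determined by their norms.

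**Theorem 3.** Put $\theta=(2Pn)^{-1/2}$ and
$$f_p(w)=\|A_pw\|-\theta\langle b,w\rangle+\max\{0,\|w\|-1\}.$$
These functions are convex and $3$-Lipschitz. Their average increases along rays outside the unit ball, so it has a minimizer in that ball.

On the event (13), inequality (2) gives
$$f(\hat w)\ge-\frac{\theta\|\hat w\|}M+\max\{0,\|\hat w\|-1\}\ge-\frac\theta M .$$
Evaluating $f$ at $\mathrm{pr}_Wb/\|\mathrm{pr}_Wb\|$ gives $f^*\le-\theta/\sqrt{2n}$. The gap is therefore at least $1/(4n\sqrt P)$. For the rescaled functions $\frac{GR}3f_p(w/R)$, the expected gap exceeds $GR/(24n\sqrt P)$.

Let $C_1=24\cdot2608$. If $P\le(N/C_1)^2$, take $k=\lfloor N/(C_1\sqrt P)\rfloor\ge1$. Then $n\le N$, so the dimension condition holds, and the expected gap exceeds $\epsilon$. Accuracy $\epsilon$ therefore requires $B>Pdk/16000=\Omega(dN\sqrt P)$.

If $P>(N/C_1)^2$, let $P'=\lfloor(N/(2C_1))^2\rfloor$, which is at least $2$ when $N\ge3C_1$. Copy each function of a $P'$-node instance to $\lfloor P/P'\rfloor$ nodes, and give the remaining nodes the zero function. This multiplies the objective by a factor of at least $1/2$.

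The given protocol thus yields a $P'$-node protocol with accuracy $2\epsilon$, the same cost, and at most $\lfloor P/P'\rfloor T$ calls per node. The dimension condition still holds. The first case gives $B=\Omega(dN\sqrt{P'})=\Omega(dN^2)$. ∎

**Theorem 4.** Put $\mu=1/(\kappa-1)$ and
$$f_p(w)=\tfrac12\|A_pw\|^2+\tfrac\mu2\|w\|^2-\langle b,w\rangle .$$
Dividing by $\mu$ puts the Hessians between $I$ and $\kappa I$ and does not affect relative error.

Let $k$ be the largest integer with $32Pn^2\le\kappa-1$. For $C$ large enough, $k\ge1$ and $k=\Omega(\sqrt{\kappa/P})$. Also $n\le\kappa$, so the dimension condition holds.

Write $D=\frac1P\sum_p\|A_p\hat w\|$. On the event (13),
$$f(\hat w)\ge\frac{D^2}2-\sqrt{2Pn}\,D+\frac\mu2\|\hat w\|^2-\frac{\|\hat w\|}M\ge-Pn-\frac1{2\mu M^2}\ge-\frac1{16n\mu}.$$
On the same event, $f^*\le f(\mathrm{pr}_Wb/\mu)\le-1/(4n\mu)$.

Since $f(0)=0$, the ratio $(f(\hat w)-f^*)/(f(0)-f^*)$ is at least $3/4$ with probability at least $3/4$. Its expectation is at least $9/16>1/2$, which contradicts the guarantee. Hence $B>Pdk/16000=\Omega(d\sqrt{P\kappa})$. ∎
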